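# How the best convergence rate of nonlinear Tikhonov regularization in Hilbert spaces can depend on the residual exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neubauer, Hein, Hofmann, Kindermann and Tautenhahn proved that, under a strong source condition, Tikhonov regularization has the same enhanced convergence rate for all residual exponents $1\le p<\infty$. For nonlinear operators they assume a smallness condition $c_F\|w\|<1$. We show that independence of $p$ can fail as soon as equality is admitted, already in Hilbert spaces with a quadratic penalty. For every nondecreasing function $\gamma:[1,\infty)\to[0,4/3]$ we construct an injective compact $C^\infty$ operator with $c_F\|w\|=1$ such that the worst case squared error of the global minimizers, with the best regularization parameter, is $\delta^{\gamma(p)+o(1)}$. Under our standing assumptions, which include ill-posedness of the linearized problem, no other function occurs. A $C^1$ variant attains the same rates with a-priori parameter choices. If smallness is replaced by a local second order condition, only $p=1$ can be inferior, and we give a necessary and sufficient condition for this to happen.

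## 1. Introduction

Let $F:\mathcal D(F)\subset X\to Y$ be a nonlinear operator between Hilbert spaces. A solution $x^\dagger$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

is to be recovered from data with $\|y^\delta-y\|\le\delta$. We study the global minimizers $x_\alpha^\delta$ of

$$\mathcal T_{p,\alpha}(x):=\tfrac1p\|F(x)-y^\delta\|^p+\alpha R(x),\qquad R(x):=\tfrac12\|x-x^*\|^2, \tag{1.2}$$

where $\alpha>0$ and $1\le p<\infty$. All rates refer to the squared error, which is twice the Bregman distance of $R$.

Write $A=F'(x^\dagger)$, and suppose that the strong source condition

$$x^\dagger-x^*=A^*w,\qquad w=Av\ne0, \tag{1.3}$$

holds, as well as the estimate

$$\|F(x)-y-A(x-x^\dagger)\|\le\tfrac{c_F}{2}\|x-x^\dagger\|^2 \tag{1.4}$$

on a sufficiently large set. For $p=2$ and small $w$, the rate $\mathcal O(\delta)$ goes back to [4] and the *enhanced rate* $\mathcal O(\delta^{4/3})$ to [13]. For $1<p<2$ the estimates of [15] gave only $\mathcal O(\delta^{2p/(p+1)})$, which suggested that $p$ limits the rate. Neubauer, Hein, Hofmann, Kindermann and Tautenhahn [16] removed this limitation. In our setting, their Banach space theorem gives $\mathcal O(\delta^{4/3})$ for every $p\ge1$, provided that

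$$c_F\|w\|<1. \tag{1.5}$$

The later higher order results in [6, 18] concern linear operators. For these, a change of $p$ essentially reparametrizes the family of regularized solutions, see [16, Section 4.3] and [1]. For nonlinear operators and $p=2$, Ito and Jin [9] obtained the rate $\mathcal O(\delta)$ under a second order condition weaker than (1.5). The saturation theorems in [7, 14], and those for the discrepancy principle in [10, 17], also concern $p=2$. A limiting role of exponents $p<1$ is discussed in [5]. We know of no earlier example in which the best rate depends on $p\ge1$.

To make the best rate precise, put

$$E_p(\delta):=\sup_{\|y^\delta-y\|\le\delta}\ \inf_{\alpha>0}\ \sup_{x\in\operatorname{argmin}\mathcal T_{p,\alpha}}\|x-x^\dagger\|^2,\qquad \gamma_F(p):=\sup\{a:E_p(\delta)=\mathcal O(\delta^a)\}. \tag{1.6}$$

A lower bound for $E_p$ applies to every parameter choice, even one that knows $x^\dagger$.

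In this paper we determine all functions $\gamma_F$ that occur under the assumptions of Section 2. They are exactly the nondecreasing functions with values in $[0,4/3]$, and each of them occurs for a $C^\infty$ operator with $c_F\|w\|=1$ (Theorem 3.5). Thus the result of [16] does not extend even to the boundary of (1.5). Under a local form of the condition of [9], we then show that $p=1$ attains the enhanced rate if and only if $x^\dagger$ minimizes $\|w\|\,\|F(x)-y\|+R(x)$ (Theorem 4.1).

## 2. Preliminaries

The following assumptions are used throughout.

**(A1)** $X$ and $Y$ are real Hilbert spaces, and $F$ is continuous and weakly sequentially closed.

**(A2)** $x^\dagger$ is the only $R$-minimizing solution of (1.1), and it is an interior point of $\mathcal D(F)$.

**(A3)** Estimate (1.4) holds near $x^\dagger$ with a bounded linear operator $A$ whose range is not closed.

**(A4)** The source condition (1.3) holds.

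The standard weak compactness argument [3, Chapter 10] shows that (1.2) has minimizers and that

$$F(x_k)\to y,\quad \limsup R(x_k)\le R(x^\dagger)\qquad\Longrightarrow\qquad x_k\to x^\dagger. \tag{2.1}$$

Put $\hat w:=w/\|w\|$ and

$$G(x):=\tfrac12\|x-x^\dagger\|^2-\langle w,F(x)-y-A(x-x^\dagger)\rangle,\qquad N(r):=\|w\|\,\|r\|+\langle w,r\rangle\ge0 .$$

By (A3), $G(x)=\mathcal O(\|x-x^\dagger\|^2)$. By (A4), with $r=F(x)-y^\delta$,

$$R(x)=R(x^\dagger)+\langle w,y^\delta-y\rangle-\|w\|\,\|r\|+N(r)+G(x). \tag{2.2}$$

For $r\neq0$ we have

$$N(r)=\frac{\|w\|}{2\|r\|}\,\big\|r+\|r\|\hat w\big\|^2. \tag{2.3}$$

The triangle inequality therefore gives

$$N(r)\le 2\|w\|\,\|\zeta\|^2/\|r\|\qquad\text{if }r=-\kappa w+\zeta\ne0,\ \kappa\ge0. \tag{2.4}$$

As in [14] and [16, Proposition 4.1], we use spectrally localized noise. By (A3), there are unit vectors $\varphi_k$ in spectral subspaces of $A^*A$ for intervals $[\lambda_k/2,\lambda_k]$ with $0<\lambda_k\to0$. Then $\sigma_k:=\|A\varphi_k\|\to0$, and the unit vectors $\psi_k:=A\varphi_k/\sigma_k$ satisfy $\|A^*\psi_k\|\le2\sigma_k$.

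**Lemma 2.1.** *Let $0<s_k\le\sigma_k$, $\delta_k:=s_k\sigma_k$ and $y_k:=y+\delta_k\psi_k$. If $\|x_k-x^\dagger\|=o(s_k)$, then $r_k:=F(x_k)-y_k$ satisfies*

$$(1-o(1))\delta_k\le\|r_k\|=o(s_k),\qquad N(r_k)\ge(1-o(1))\frac{\|w\|\delta_k^2}{2\|r_k\|}.$$

*Proof.* By (A3), $r_k=A(x_k-x^\dagger)-\delta_k\psi_k+o(s_k^2)$, and $s_k^2\le\delta_k$. Hence $\|r_k\|=o(s_k)$ and $\langle r_k,\psi_k\rangle=-\delta_k+o(\delta_k)$. Since $|\langle w,\psi_k\rangle|\le2\sigma_k\|v\|$, we also have $\|r_k\|\langle\hat w,\psi_k\rangle=o(\delta_k)$. Now bound the norm in (2.3) from below by its component along $\psi_k$. ∎

The next lemma allows a smooth operator to encode an arbitrary continuous function. It rests on Whitney's theorem that every closed subset of $\mathbb R^d$ is the zero set of a nonnegative $C^\infty$ function [19].

**Lemma 2.2.** *Let $\tau:\mathbb R^d\to\mathbb R$ be continuous. There is a function $P(\eta,t)$ on $\mathbb R^d\times\mathbb R$, strictly increasing in $t$, such that $P$ and $|P|$ are $C^\infty$ and vanish with all their derivatives on the graph $t=\tau(\eta)$.*

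*Proof.* Take smooth functions $H_+,H_-\ge0$ with zero sets $\{t\le\tau(\eta)\}$ and $\{t\ge\tau(\eta)\}$, respectively. Put

$$P_+(\eta,t):=\int_{-\infty}^tH_+(\eta,s)\,ds,\qquad P_-(\eta,t):=\int_t^\infty H_-(\eta,s)\,ds.$$

Locally, these are integrals over bounded intervals, so $P_\pm$ are smooth. Each vanishes on one side of the graph, and therefore with all derivatives on the graph. The function $P:=P_+-P_-$ satisfies $|P|=P_++P_-$, and $\partial_tP>0$ off the graph. ∎

## 3. Convergence rates

We begin with the restrictions that every function $\gamma_F$ must satisfy. The first reflects a principle from multiobjective optimization: higher powers of an objective expose more of a nonconvex Pareto front, cf. [12]. The second is a version of the classical saturation theorem [7, 14].

**Proposition 3.1.** *Let (A1)–(A4) hold. Then:*

(i) *$E_q(\delta)\le E_p(\delta)$ for $1\le p<q$.*

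(ii) *There is no $p\geq1$ with $E_p(\delta)=o(\delta^{4/3})$.*

*In particular, $\gamma_F$ is nondecreasing with values in $[0,4/3]$.*

*Proof.* (i) Let $x$ minimize $\mathcal T_{p,\alpha}$, with residual norm $\rho$. If $\rho>0$, then

$$\rho^{p-q}\,\mathcal T_{q,\alpha\rho^{q-p}}=\mathcal T_{p,\alpha}+f(\|F(\cdot)-y^\delta\|),\qquad f(s):=\rho^{p-q}s^q/q-s^p/p .$$

Both terms on the right are minimal at $x$. So every minimizer of the left side minimizes $\mathcal T_{p,\alpha}$.

If $\rho=0$, let $x_k$ minimize $\mathcal T_{q,\alpha_k}$ with $\alpha_k\to0$. Then $R(x_k)\le R(x)$ and $F(x_k)\to y^\delta$. Every weak subsequential limit $\bar x$ thus minimizes $\mathcal T_{p,\alpha}$ and has $R(\bar x)=R(x)$, so it is a limit in norm. In both cases (i) follows.

(ii) Take $s_k=\sigma_k^2$ in Lemma 2.1, so that $s_k^2=\delta_k^{4/3}$. If (ii) were false, there would be minimizers $x_k$ for the data $y_k$ with $\|x_k-x^\dagger\|=o(s_k)$. For $0\le\kappa\le s_k$, the element $z=x^\dagger+s_k\varphi_k-\kappa v$ satisfies

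$$F(z)-y_k=-\kappa w+\zeta,\qquad\|\zeta\|=\mathcal O(s_k^2)=o(\delta_k).$$

For large $k$, its residual norm is less than $\|r_k\|$ at $\kappa=0$ and greater than $\|r_k\|$ at $\kappa=s_k$. Choose $\kappa$ so that the two norms agree. Then $R(x_k)\le R(z)$, and (2.2), (2.4) and Lemma 2.1 give

$$(1-o(1))\frac{\|w\|\delta_k^2}{2\|r_k\|}\le\mathcal O(s_k^2)+o\Big(\frac{\delta_k^2}{\|r_k\|}\Big).$$

Since $\delta_k^2=s_k^3$, this contradicts $\|r_k\|=o(s_k)$.

Finally, the choice $\alpha=1$ shows that $E_p$ is bounded for $\delta\le1$. Hence $\gamma_F\ge0$. ∎

We now fix a nondecreasing function $\gamma:[1,\infty)\to[0,4/3]$ and construct an operator for it.

The idea is to reduce (1.2), for exact data, to a scalar function $|u|^p/(p\alpha)+\phi(u)$ with $\phi'\approx-1$. At a critical point, the first term has second derivative close to $(p-1)/u$. A short interval on which $\phi''\approx-(q-1)/u$ can therefore contain a minimizer only if $p$ is about $q$ or larger. We place such *windows* at every scale. The squared error will be about $\delta^{\gamma(q)}$ in a suitable window labelled $q$, and only logarithmically small outside the windows.

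*The windows.* Let $Q\subset[1,\infty)$ be a countable dense set that contains $1$ and all discontinuities of $\gamma$. By enumerating $Q$ slowly, we obtain finite sets $\{1\}=Q_1\subset Q_2\subset\cdots$ with union $Q$ such that $\#Q_n\le n$, $\max Q_n\le n$, and distinct elements of $Q_n$ are more than $2/n$ apart. For each $p\geq1$,

$$\lim_{n\to\infty}\ \max_{q\in Q_n,\ q\le p}\gamma(q)=\lim_{n\to\infty}\ \max_{q\in Q_n,\ q\le p+2/n}\gamma(q)=\gamma(p). \tag{3.1}$$

This follows from the separation if $p\in Q$, and from density and continuity otherwise. Put

$$\kappa_n:=4^{-n},\qquad L_n:=\kappa_n^{3/2}n^{-2},\qquad d_n:=\kappa_n^{3/2}n^{-4}.$$

The construction has two variants, which differ only in the width of the windows:

$$\text{(a)}\quad\Delta_n:=8^{-n^2}L_n,\qquad\qquad\text{(b)}\quad\Delta_n:=L_n/8.$$

For $q\in Q_n\setminus\{1\}$, put $m_{n,q}:=q-1-1/n>0$ and $\omega_{n,q}:=\Delta_n$. Choose centres $c_{n,q}$ such that the intervals $I_{n,q}:=[c_{n,q}-L_n,c_{n,q}+L_n]$ are disjoint subsets of $(2\kappa_n,4\kappa_n)$. For $q=1$, put $c_{n,1}:=\frac32\kappa_n$ and $\omega_{n,1}:=\frac14\kappa_n$. The window with label $q$ is $|u-c_{n,q}|<\omega_{n,q}$. We omit the indices of $c$ and $m$ when they are clear.

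*The curvature.* Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. For $u\in I_{n,q}$ and $t_2\in\mathbb R$ let

$$\Psi(u,t_2):=\frac m{2c}\,\chi\Big(\frac{u-c}{L_n}\Big)\big(2\Delta_nL_n+a^2-2a(u-c)\big),\qquad a:=\Delta_n\sin(t_2/L_n).$$

For all other $u$ let $\Psi:=0$. Then $\Psi\ge0$. For $u\in I_{n,q}$, its partial derivatives of order $j\geq0$ are bounded by $C_jn\kappa_n^{-1}\Delta_nL_n^{1-j}$. Consequently, in both variants $\Psi\in C^1(\mathbb R^2)$ and $\Psi=o(u^2)$ as $u\to0$, uniformly in $t_2$. In variant (a) the bounds tend to zero for every $j$, so $\Psi\in C^\infty(\mathbb R^2)$.

Put $\beta(u):=\min_{t_2}\Psi(u,t_2)\ge0$. On $I_{n,q}$,

$$\beta(u)=\frac m{2c}\,\chi\Big(\frac{u-c}{L_n}\Big)\big(2\Delta_nL_n-H(u-c)\big),\qquad H(s):=\max_{|a|\le\Delta_n}(2as-a^2).$$

The function $H$ is $C^1$ with $|H'|\le2\Delta_n$ and $0\le H(s)\le s^2$, and $H(s)=s^2$ for $|s|\le\Delta_n$. Hence $\beta\in C^1(\mathbb R)$, $\beta'(0)=0$, and

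$$\max_{I_{n,q}}\beta=\beta(c)\le m\kappa_n^2n^{-4},\qquad\quad \beta(c)-\beta(u)\le\frac m{2c}(u-c)^2\quad(u\in\mathbb R). \tag{3.2}$$

The last inequality is an equality for $|u-c|\le\Delta_n$. For $|u-c|\ge L_n/2$ it follows from $\beta\geq0$ and $2\Delta_nL_n\le L_n^2/4$.

On $I_{n,q}$ the minimum defining $\beta$ is attained at

$$\tau_2(u):=L_n\arcsin\big(\max\{-1,\min\{1,(u-c)/\Delta_n\}\}\big).$$

Extend $\tau_2$ continuously to $\mathbb R$ with $|\tau_2(u)|\le|u|$. Then $\beta(u)=\Psi(u,\tau_2(u))$ for all $u$.

*The error.* Let $\ell(s):=1/\log(e+1/s)$ for $s>0$, and $\ell(0):=0$. The boxes

$$W_{n,q}:=\{(u,b):|u-c_{n,q}|<\omega_{n,q},\ |b|<2d_n\},\qquad q\in Q_n,$$

are disjoint and accumulate only at the origin. The *core* of $W_{n,q}$ is the subset where $|u-c_{n,q}|\le\omega_{n,q}/2$ and $|b|\le d_n$. Put

$$t_{n,q}:=n^{-1}d_n^{\gamma(q)/2}.$$

Using cutoff functions, we choose a continuous $\tau_1:\mathbb R^2\to[0,\infty)$ as follows. It equals $\ell(|b|)$ outside the boxes, lies between $\ell(|b|)$ and $t_{n,q}$ on $W_{n,q}$, and equals $t_{n,q}$ on the core. Continuity at the origin holds because $t_{n,q}\le1/n$. We write $\tau(u,b):=(\tau_1(u,b),\tau_2(u))$.

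*The operator.* Let $P_1(u,b,t_1)$ and $P_2(u,t_2)$ be the functions given by Lemma 2.2 for $\tau_1$ and $\tau_2$. Put $P:=(P_1,P_2)$, $|P|_1:=|P_1|+|P_2|$ and

$$g(u,t,b):=\tfrac14u^2+\Psi(u,t_2)+|P|_1 .$$

Note that $P=0$ if and only if $t=\tau(u,b)$.

Let $X=Y=\mathbb R\times\mathbb R^2\times\ell^2$, with elements $x=(x_0,t,z)$, and let $Kz:=(z_k/k)_{k\ge1}$. Take $x^*=e_0:=(1,0,0)$, $x^\dagger=0$ and $y=0$. Since $g$ and its gradient vanish at the origin, the equation

$$u-g(u,t,z_1)=x_0-\tfrac12(x_0^2+|t|^2) \tag{3.3}$$

defines $u=u(x_0,t,z_1)$ near $0$ by the implicit function theorem. On a sufficiently small closed ball $\mathcal D(F)$ about $0$ we set

$$F(x):=(u,P,Kz), \tag{3.4}$$

where $P$ is evaluated at $b=z_1$.

**Lemma 3.2.** *The operator (3.4) is injective and maps weakly convergent sequences to norm convergent ones. It is $C^\infty$ in variant (a) and $C^1$ in variant (b). Assumptions (A1)–(A4) hold with $\|w\|=1$, and (1.4) holds on all of $\mathcal D(F)$ with $c_F=1$.*

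*Proof.* The regularity of $F$ is that of $g$. The first two components depend on finitely many coordinates and $K$ is compact, which gives the continuity assertion. The value $F(x)$ determines $u$ and $z$. It then determines $t$ by strict monotonicity of $P_1$ and $P_2$, and finally $x_0$ by (3.3).

We have $Ax=(x_0,0,Kz)$. This operator has nonclosed range, and (1.3) holds with $v=w=-e_0$. Put $S:=\frac12(x_0^2+|t|^2)$. By (3.3),

$$\|F(x)-Ax\|\le|g-S|+|P|_1.$$

If $g\le S$, the right side is at most $S$, because $|P|_1\le g$. Otherwise it is at most $g+|P|_1=\frac14x_0^2+o(\|x\|^2)$. On a small ball, both bounds are at most $\frac12\|x\|^2$. ∎

The map $x\mapsto(u,t,z)$ is a local diffeomorphism whose derivative at $0$ is the identity. We use it as a change of coordinates. All sufficiently small triples are admissible, and their norms are comparable to $\|x\|$. With $\lambda:=1/\alpha$, equation (3.3) gives

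$$T:=\lambda\mathcal T_{p,\alpha}-\tfrac12=\frac\lambda p\|(u,P,Kz)-y^\delta\|^p-u+\tfrac14u^2+|P|_1+\tfrac12\|z\|^2+\Psi(u,t_2). \tag{3.5}$$

In the next two proofs, constants may depend on $p$, but not on $n$, $\delta$, $y^\delta$ or $\alpha$.

**Lemma 3.3.** *Let $p\ge1$, $\varepsilon>0$ and $y^\delta=(0,0,\delta e_1)$, where $e_1$ is the first unit vector of $\ell^2$. If $\delta$ is sufficiently small, then every minimizer $x$ of (3.5), for every $\alpha>0$, satisfies*

$$\|x\|^2\ge(\delta/4)^{\gamma(p)+\varepsilon}.$$

*Proof.* It suffices to treat minimizers in a fixed small neighbourhood of $0$, which may depend on $p$ and $\varepsilon$. Only boxes with large $n$ then occur.

Replacing $t$ by $\tau(u,z_1)$ lowers (3.5) by at least $|P|_1$. Hence $t=\tau(u,z_1)$, and $(u,z)$ is a local minimizer of

$$\frac\lambda p\big(u^2+\|Kz-\delta e_1\|^2\big)^{p/2}+\phi(u)+\tfrac12\|z\|^2,\qquad\phi(u):=-u+\tfrac14u^2+\beta(u).$$

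It follows that $z=be_1$ for some $b$. Put $\rho^2:=u^2+(\delta-b)^2$. If $\rho=0$, then $t_1=\ell(\delta)$ and we are done. Otherwise, with $\nu:=\lambda\rho^{p-2}$, the first order conditions are

$$\nu u=-\phi'(u)\ge\tfrac12,\qquad\nu(\delta-b)=b.$$

Since $|u|$ is small, they imply $u>0$, $\nu\ge1$ and $\delta/2\le b\le\delta$. If $(u,b)$ lies in no box, then $t_1\ge\ell(\delta/2)$, which again suffices.

Let $(u,b)\in W_{n,q}$. Then $d_n\ge\delta/4$. We claim that $q\le p+2/n$, and may assume that $q>1$. By the equality case of (3.2), the second order condition in $u$ reads

$$0\le\nu\Big(p-1+(2-p)\frac{(\delta-b)^2}{\rho^2}\Big)+\frac12-\frac mc .$$

Here $(\delta-b)/\rho\le b/(\nu u)\le4d_n$. Moreover, $m\le n$ and $|u-c|\le L_n$ give

$$c\nu=\frac cu\Big(1-\frac u2+\frac{m(u-c)}c\Big)=1+\mathcal O(2^{-n}).$$

Thus $q-1-1/n=m\le p-1+\mathcal O(2^{-n})$, which proves the claim for large $n$.

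By (3.1), for large $n$ we now have

$$t_{n,q}^2=n^{-2}d_n^{\gamma(q)}\ge d_n^{\gamma(p)+\varepsilon}\ge(\delta/4)^{\gamma(p)+\varepsilon}.$$

Since $\|x\|\ge t_1\ge\min\{\ell(\delta/2),t_{n,q}\}$, the assertion follows. ∎

**Lemma 3.4.** *For each $p\ge1$ there is a parameter choice such that*

$$\|x_\alpha^\delta\|^2\le\delta^{\gamma(p)-o(1)}\qquad\text{as }\delta\to0,$$

*uniformly over all $\|y^\delta\|\le\delta$ and all minimizers. In variant (a) the choice depends on $\delta$ and $y^\delta$. In variant (b) it depends only on $\delta$.*

*Proof.* Let $d_{n+1}<\delta\le d_n$, and let $q$ be the largest element of $Q_n$ with $q\le p$. We take $n$ large, so that $q=1$ only if $p=1$. Write $\kappa=\kappa_n$, $c=c_{n,q}$ and $y^\delta=(\xi_0,\xi',\xi'')$.

*Step 1: the parameter.* For $|u_*-c|\le\kappa n^{-2}$ define

$$\nu:=\frac{1-u_*/2}{u_*-\xi_0},\qquad z_*:=\nu K(I+\nu K^2)^{-1}\xi'',\qquad r_*:=(u_*,0,Kz_*)-y^\delta,$$

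and $\Lambda(u_*):=\nu\|r_*\|^{2-p}$. Then $\|Kz_*-\xi''\|\le\delta$ and $\|z_*\|\le\sqrt\nu\,\delta=\mathcal O(\kappa n^{-4})$. The function $\Lambda$ is continuous, and

$$\Lambda(u_*)=(1-u_*/2)(u_*-\xi_0)^{p-1}\big(1+\mathcal O(\delta^2/\kappa^2)\big).$$

In variant (a) we choose $\lambda:=\Lambda(c)$ and $u_*:=c$. In variant (b) we choose $\lambda:=(1-c/2)c^{p-1}$. For the latter choice,

$$\log\frac{\Lambda(u_*)}{\lambda}=\log\frac{2-u_*}{2-c}+(p-1)\log\frac{u_*-\xi_0}{c}+\mathcal O(\delta^2/\kappa^2).$$

By the intermediate value theorem, $\lambda=\Lambda(u_*)$ for some $u_*$ with

$$|u_*-c|=\mathcal O(\delta)\quad(p>1),\qquad |u_*-c|=\mathcal O(\delta^2/\kappa^2)=\mathcal O(\kappa n^{-8})\quad(p=1). \tag{3.6}$$

*Step 2: comparison.* Let $(u,t,z)$ be a minimizer, with residual $r$. Let $D_p(r,r_*)\ge0$ be the Bregman distance of $\frac1p\|\cdot\|^p$. The definitions in Step 1 give

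$$\lambda\|r_*\|^{p-2}\langle r_*,r-r_*\rangle=(1-u_*/2)(u-u_*)-\nu\langle\xi',P\rangle-\langle z_*,z-z_*\rangle.$$

Compare (3.5) with its value at the admissible point $(u_*,\tau(u_*,z_{*,1}),z_*)$. Since $\nu\delta\le\frac12$ and $\Psi(u,t_2)\ge\beta(u)$, we obtain

$$\lambda D_p(r,r_*)+\tfrac14(u-u_*)^2+\tfrac12\|z-z_*\|^2+\tfrac12|P|_1\le\beta(u_*)-\beta(u). \tag{3.7}$$

If $p=1$, then $\beta(u_*)=0$. Hence $u=u_*$, $z=z_*$ and $P=0$, and $|u-c|\le\omega_{n,1}/2$.

*Step 3: localization for $p>1$.* Now $u_*\in I_{n,q}$ and $m\le p-1-1/n$. By (3.2), the right side of (3.7) is at most $p\kappa^2n^{-4}$. Therefore

$$|u-c|+\|z\|+|P|_1=\mathcal O(\kappa n^{-2}),$$

and every point of the segment from $r_*$ to $r$ has the form $c\,(e_0+\mathcal O(n^{-2}))$. On this segment, the Hessian of $\frac\lambda p\|\cdot\|^p$ is

$$c^{-1}\big(\operatorname{diag}(p-1,1,1,\dots)+\mathcal O(n^{-2})\big),$$

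with the error measured in operator norm. Taylor's formula, (3.7) and the last inequality in (3.2) yield

$$\big(p-1-\mathcal O(n^{-2})\big)(u-u_*)^2\le(p-1-1/n)(u-c)^2.$$

Thus $|u-u_*|\le(1-\frac1{Cn})|u-c|$ for some constant $C$, and so

$$|u-c|\le Cn|u_*-c|.$$

In variant (a) this gives $u=c$. In variant (b), (3.6) gives $|u-c|=\mathcal O(nd_n)=\mathcal O(\Delta_n/n)$. In both variants, $|u-c|\le\omega_{n,q}/2$.

To see that $P=0$, put $r_0:=(u,0,Kz)-y^\delta$. Minimality and convexity of $\|\cdot\|^p$ imply

$$0\ge T(u,t,z)-T(u,\tau(u,z_1),z)\ge\big(1-\lambda\|r_0\|^{p-2}\delta\big)|P|_1,$$

and $\lambda\|r_0\|^{p-2}\delta=\mathcal O(\delta/\kappa)\to0$.

*Step 4: the error.* For every $p\geq1$ we have shown that $t=\tau(u,z_1)$, $|u-c|\le\omega_{n,q}/2$ and $\|z\|=\mathcal O(\kappa)$. Also $|z_1|\le\delta$. Otherwise, moving $z_1$ slightly towards zero while keeping $t=\tau(u,z_1)$ would lower (3.5).

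Hence $(u,z_1)$ lies in the core of $W_{n,q}$, and

$$\|x_\alpha^\delta\|^2=\mathcal O(\kappa_n^2+t_{n,q}^2)=\mathcal O\big(n^{16/3}d_n^{4/3}+d_n^{\gamma(q)}\big).$$

Since $d_n\le128\,\delta$ and $n=\mathcal O(\log(1/\delta))$, the assertion follows from (3.1) and $\gamma(p)\le4/3$. ∎

**Theorem 3.5.** *A function $\gamma$ on $[1,\infty)$ equals $\gamma_F$ for some problem satisfying (A1)–(A4) if and only if it is nondecreasing with values in $[0,4/3]$.*

*For every such $\gamma$, the problem can be chosen so that $F$ is an injective compact operator on a closed ball, (1.4) holds on the whole ball with $c_F\|w\|=1$, and*

$$E_p(\delta)=\delta^{\gamma(p)+o(1)}\qquad\text{as }\delta\to0,\quad\text{for every }p\ge1. \tag{3.8}$$

*In addition, either one of the following properties can be arranged:*

(a) *$F$ is $C^\infty$.*

(b) *$F$ is $C^1$, and for every $p$ the rate (3.8) is attained by an a-priori parameter choice.*

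*Proof.* Necessity is Proposition 3.1. The operator (3.4) has the stated properties by Lemma 3.2. Lemmas 3.3 and 3.4 give the lower and the upper bound in (3.8). ∎

## 4. Discussion

### 4.1. The threshold $c_F\|w\|=1$

The operators of Theorem 3.5 satisfy every hypothesis on the problem in [16, Theorem 3.3], with $r=s=2$ in the notation used there, except that (1.5) becomes an equality.

For $\gamma(p)=\min\{2p/(p+1),4/3\}$, the limitation suggested by the estimates of [15] is real. For $\gamma=0$ on $[1,p_0)$ and $\gamma=4/3$ on $[p_0,\infty)$, every $p\ge p_0$ attains the rate exponent $4/3$, whereas no $p<p_0$ attains any Hölder rate. Taking $p_0>2$ gives a smooth Hilbert space problem for which the usual squared residual is far from optimal.

The transition can be seen with a single operator. If $x^*=e_0$ is replaced by $\theta e_0$ with $0<\theta<1$, then $c_F\|w\|=\theta$. By [16] and Proposition 3.1, the rate exponent is then $4/3$ for all $p$. At $\theta=1$ it becomes the prescribed function $\gamma$.

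### 4.2. The limiting case $p=1$

The construction exploits the degeneracy of $G$ in the directions $t$. We now exclude such degeneracy without restricting $\|w\|$. We assume that, for some $\eta>0$ and $M\ge0$,

$$G(x)\ge\eta\|x-x^\dagger\|^2-M\|F(x)-y\|^2\qquad\text{for }x\text{ near }x^\dagger. \tag{4.1}$$

This is a local form of [9, condition (10)]. The behaviour of $p=1$ is then decided by the global inequality

$$R(x^\dagger)-R(x)\le\|w\|\,\|F(x)-y\|\qquad\text{for all }x\in\mathcal D(F). \tag{4.2}$$

It is a borderline case of the variational inequalities of [8]. It says that exact penalization, in the sense of [2], persists up to the parameter $\alpha_0:=1/\|w\|$.

Part (i) below combines (4.1) with the comparison argument of [11, 16]. We include it as the benchmark for parts (ii) and (iii).

**Theorem 4.1.** *Let (A1)–(A4) and (4.1) hold.*

(i) *If $p>1$, the choice $\alpha=\|w\|^{p-2}\delta^{2(p-1)/3}$ gives $\|x_\alpha^\delta-x^\dagger\|^2=\mathcal O(\delta^{4/3})$.*

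(ii) *If $p=1$ and (4.2) holds, the same rate is obtained with*

$$\alpha=\big(\|w\|+\delta^{2/3}\big)^{-1}. \tag{4.3}$$

(iii) *If (4.2) fails, then $E_1(\delta)$ is $\mathcal O(\delta)$ but not $o(\delta)$.*

*Proof.* Let $x$ be a minimizer, and put $r=F(x)-y^\delta$, $\rho=\|r\|$ and $\kappa=\delta^{2/3}$. The element $z=x^\dagger-\kappa v$ has residual $-\kappa w+\mathcal O(\delta)$. By (2.4),

$$N(F(z)-y^\delta)+G(z)=\mathcal O(\kappa^2). \tag{4.4}$$

(i) We have $\alpha\to0$ and $\delta^p/\alpha\to0$. Comparison with $x^\dagger$ and (2.1) show that $\rho\to0$ and $x\to x^\dagger$, uniformly in the data.

The function $f(s):=s^p/(p\alpha)-\|w\|s$ is minimal at $\rho_0:=\kappa\|w\|$. It satisfies $f(s)-f(\rho_0)=\mathcal O(\delta^2/\kappa)$ for $s=\rho_0+\mathcal O(\delta)$. Comparison with $z$, using (2.2), (4.1) and (4.4), therefore gives

$$f(\rho)-f(\rho_0)+\eta\|x-x^\dagger\|^2\le C(\rho^2+\kappa^2).$$

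For $\rho\ge2\rho_0$ the left side is at least a fixed positive multiple of $\rho$, while the right side is $\mathcal O(\rho^2)$. This is impossible for small $\delta$. Hence $\rho=\mathcal O(\kappa)$, and (i) follows.

(ii) Comparison with $z$ now gives

$$\kappa\rho+N(r)+G(x)\le C\kappa^2. \tag{4.5}$$

With $\xi=y^\delta-y$, condition (4.2) reads $G(x)+N(r+\xi)\ge0$. Therefore

$$\kappa\rho\le C\kappa^2+N(r+\xi)-N(r). \tag{4.6}$$

Since $N$ is Lipschitz continuous, $\rho=\mathcal O(\delta^{1/3})$. Also $R(x)\le R(x^\dagger)+\delta/\alpha$, so $x\to x^\dagger$ by (2.1). Now (4.1) and (4.5) imply

$$N(r)+\eta\|x-x^\dagger\|^2\le C(\rho^2+\kappa^2). \tag{4.7}$$

It remains to show that $\rho=\mathcal O(\kappa)$. Suppose that $\rho\ge\kappa$. By (2.3) and (4.7), $\|r/\rho+\hat w\|\le C\sqrt\rho$. Using $\|r+\xi\|\le\rho+\langle r,\xi\rangle/\rho+\delta^2/(2\rho)$, we find

$$N(r+\xi)-N(r)\le\|w\|\Big(\delta\,\|r/\rho+\hat w\|+\frac{\delta^2}{2\rho}\Big)\le C\big(\kappa^{3/2}\sqrt\rho+\kappa^2\big).$$

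Inserting this into (4.6) gives $\rho/\kappa\le C(1+\sqrt{\rho/\kappa})$, as required.

(iii) Fix a small $\alpha$ with $1/\alpha\ge\|w\|+1$, and let $\delta\le\alpha^2$. Then $\rho\le\alpha^2+\alpha R(x^\dagger)$ and $R(x)\le R(x^\dagger)+\alpha$. By (2.1), we can take $\alpha$ so small that (4.1) applies and $M(\rho+\delta)\le1$. Comparison with $x^\dagger$ gives

$$(1/\alpha-\|w\|)\rho+\eta\|x-x^\dagger\|^2\le(1/\alpha+\|w\|)\delta+\rho+\delta.$$

Thus $E_1(\delta)=\mathcal O(\delta)$.

Since (4.2) fails, there are $\bar x$ and $\varepsilon>0$ with

$$(\|w\|+\varepsilon)\|F(\bar x)-y\|+R(\bar x)<R(x^\dagger).$$

Take $s_k=\theta\sigma_k$ in Lemma 2.1, where $0<\theta<1$, so that $s_k^2=\theta\delta_k$. Suppose that $E_1(\delta)=o(\delta)$. Then there are minimizers $x_k$ for the data $y_k$ and some parameters $\alpha_k$ with $\|x_k-x^\dagger\|=o(s_k)$.

Comparison with $\bar x$ shows that $\mu_k:=1/\alpha_k-\|w\|\ge\varepsilon$ for large $k$. Next compare with $x^\dagger+s_k\varphi_k$, whose residual is $\mathcal O(s_k^2)$. By (2.2),

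$$\mu_k\|r_k\|\le C(\mu_k+1)s_k^2,$$

with $C$ independent of $\theta$. Divide by $\mu_k\delta_k$ and let $k\to\infty$. Lemma 2.1 yields $1\le C\theta(1+1/\varepsilon)$, which is false for small $\theta$. ∎

### 4.3. Examples and consequences for the choice of $p$ and $\alpha$

*Identification of a growth rate.* Case (iii) occurs in a familiar problem. Let

$$X=Y=L^2(0,1),\qquad F(x)(t)=\exp\Big(\int_0^tx(s)\,ds\Big),\qquad x^\dagger=0,\qquad x^*(t)=-\tfrac\theta2(1-t^2),$$

with $\theta>0$. Then $A$ is the integration operator, and (A1)–(A4) hold with $v\equiv\theta$ and $w(t)=\theta t$. For $\|x\|\le1$ we have, pointwise, $|F(x)-y-Ax|\le|Ax|^2\le e^2|F(x)-y|^2$. Hence (4.1) holds. By (2.4), along $x=-\kappa v$ with $\kappa\searrow0$,

$$G(x)+N(F(x)-y)=\tfrac12\kappa^2\theta^2(1-\theta/4)+\mathcal O(\kappa^3).$$

So (4.2) fails for $\theta>4$. For these initial guesses every $p>1$ has rate exponent $4/3$, while the best exponent for $p=1$ is exactly $1$.

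*The hypotheses for $p=1$.* On $\mathbb R\times\ell^2$ let $F(x_0,z)=(f(x_0),Kz)$, $x^\dagger=0$ and $x^*=(1,0)$. Here $f$ is smooth and strictly increasing on a closed interval around $0$, with $f(0)=0$ and $f'(0)=1$. Then (A1)–(A4) and (4.1) hold with $\|w\|=1$, and (4.2) is equivalent to $x_0-x_0^2/2\le|f(x_0)|$ on that interval.

For $f(x_0)=x_0-\theta x_0^2/2$ on $|x_0|\le1/(2\theta)$, we have $c_F\|w\|=\theta$. The exponent $\gamma_F(1)$ equals $4/3$ for $\theta\le1$ and $1$ for $\theta>1$.

If instead $f(x_0)=x_0$ near $0$ but $f(1)<\frac12$, then $\gamma_F(1)=1$, although $c_F=0$ locally. Thus the nonlocal hypothesis [16, (3.2)], imposed there only for $p=1$, cannot be dropped.

*The parameter for $p=1$.* The choice in [16] is the constant $\alpha_0=1/\|w\|$. In the quadratic example with $\theta=1$, this choice does not even ensure convergence: for exact data, every $(x_0,0)$ with $0\le x_0\le\frac12$ is a minimizer. By Theorem 4.1, under (4.1) the choice (4.3) attains the enhanced rate whenever any choice does. Its distance from $\alpha_0$ is of order $\delta^{2/3}$, so the tolerance $\mathcal O(\delta^{4/3})$ in [16, (3.15)] is not necessary. This is consistent with [16, Proposition 4.1], which asserts only that $\alpha(\delta)\to\alpha_0$.

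We leave open whether properties (a) and (b) of Theorem 3.5 can always be combined, and which functions $\gamma_F$ occur for real analytic operators.
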